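# A short proof of global convergence for a descent method for nonsmooth monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panicucci, Pappalardo and Passacantando gave a global convergence theorem for a gap function descent method with Armijo-type line search, applied to a variational inequality with a locally Lipschitz monotone operator on a compact convex set. We prove their theorem, for the same algorithm and under the same assumptions, from one elementary inequality and without nonsmooth analysis. The inequality shows that, while the regularization parameter stays fixed, each step reduces the gap function at least by a constant factor.

**Keywords.** Nonsmooth variational inequality, monotone map, gap function, descent method.

**AMS Subject classification.** 90C30, 90C33, 65K10.

## 1 Introduction

Given a closed convex set $X\subseteq\mathbb R^n$ and a map $F$ with values in $\mathbb R^n$, the variational inequality (VI) asks for a point $x^*\in X$ satisfying

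$$\langle F(x^*),x-x^*\rangle\ge 0\qquad\forall\,x\in X. \tag{1}$$

Fukushima [5] turned this problem into the minimization of a regularized gap function. Zhu and Marcotte [13] treated smooth monotone maps by reducing the regularization parameter during the descent, and Konnov [7] treated nonsmooth strongly monotone maps. Panicucci, Pappalardo and Passacantando [11] combined these ideas in a method for locally Lipschitz monotone maps on bounded sets. Its global convergence [11, Theorem 3.1] is the subject of this paper.

The proof in [11] relies on a formula for the generalized gradient of the gap function [12] and on the positive semidefiniteness of generalized Jacobians of monotone maps [6]. It also uses the nonsmooth mean value theorem and the upper semicontinuity of the generalized Jacobian [4]. Finiteness of the line search is proved by contradiction, and the longest part of the argument deals with step lengths that tend to zero for a fixed value of the parameter. Generalized derivatives are likewise the tool in related work on strongly monotone VIs [10], equilibrium problems [3] and D-gap functions [9].

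We bound the gap function directly on the whole search segment, by completing a square (Theorem 2.1). This one bound shows that the line search is finite and that, for a fixed parameter, the steps stay away from zero and the gap function decreases geometrically. None of the tools above is needed, and the hardest case in [11] never occurs. The argument uses $F$ only on $X$, which also removes a difficulty at boundary points in the original proof (Remark 2.1).

The algorithm, the convergence statement and the easy estimate (10) below come from [11]. Bounding step lengths by means of a quadratic upper estimate is a classical idea [2]. It is applied to the gap function in [1, Lemma 5.3], for strongly monotone maps with Lipschitz Jacobian. In [8] the same gap function is shown to decrease along a different iteration, the extragradient method, for monotone Lipschitz maps. Our contribution is Theorem 2.1, which we have not found in the literature, and the resulting proof. That proof does not depend on any cited result.

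Throughout, $G$ is a symmetric positive definite matrix and $\|v\|_G^2=\langle v,Gv\rangle$. For $\alpha>0$, expanding $\|u-\alpha Gv\|_{G^{-1}}^2\ge0$ gives

$$\langle u,v\rangle-\frac\alpha2\|v\|_G^2\le\frac1{2\alpha}\|u\|_{G^{-1}}^2\qquad\forall\,u,v\in\mathbb R^n. \tag{2}$$

The assumptions are those of [11].

**(A1)** *$X$ is a nonempty closed convex subset of $\mathbb R^n$.*

**(A2)** *$F$ is defined and locally Lipschitz on an open convex set $Y\supset X$.*

**(A3)** *$\langle F(x)-F(z),x-z\rangle\ge0$ for all $x,z\in X$.*

**(A4)** *$X$ is bounded.*

We write $D$ for the diameter of $X$ in the norm $\|\cdot\|_G$. Since $X$ is compact, there is $L>0$ such that

$$\|F(x)-F(z)\|_{G^{-1}}\le L\|x-z\|_G\qquad\forall\,x,z\in X. \tag{3}$$

Indeed, suppose the difference quotients tended to infinity along a sequence of pairs in $X$. As $F$ is bounded on $X$, both points of the pair would converge to a common limit along a subsequence, contradicting (A2).

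## 2 Gap functions

For $\alpha>0$, Fukushima's gap function [5] is

$$\varphi_\alpha(x)=\max_{w\in X}\Big[\langle F(x),x-w\rangle-\frac\alpha2\|x-w\|_G^2\Big]. \tag{4}$$

The expression in brackets is a strictly concave quadratic in $w$. Its unique maximizer $y=y_\alpha(x)$ is the $G$-projection of $x-(\alpha G)^{-1}F(x)$ onto $X$, and it satisfies the optimality condition

$$\langle F(x)+\alpha G(y-x),\,w-y\rangle\ge0\qquad\forall\,w\in X. \tag{5}$$

Three standard properties hold on $X$.

- **(P1)** $0\le\varphi_{\alpha'}\le\varphi_\alpha$ whenever $\alpha'\ge\alpha$. This is clear from (4), where $w=x$ is allowed.
- **(P2)** $\varphi_\alpha$ is lower semicontinuous, being a supremum of continuous functions.
- **(P3)** If $\varphi_\alpha(x)=0$, then $x$ solves VI. Indeed, the maximizer is then $y=x$, and (5) becomes (1).

The following estimate is the key to the convergence proof.

**Theorem 2.1.** *Assume (A1)–(A4). Let $\alpha>0$, $x\in X$, $d=y_\alpha(x)-x$ and $q=\frac\alpha2\|d\|_G^2$. Then*

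$$\varphi_\alpha(x+td)\le(1-t)\,\varphi_\alpha(x)+\Big(t+\frac{L^2t^2}{\alpha^2}\Big)q\qquad\forall\,t\in(0,1]. \tag{6}$$

**Proof.** Put $y=x+d$, $z=x+td\in X$ and $p=F(x)+\alpha Gd$. Fix $w\in X$. By (5) and the identity $z-y=(1-t)(x-y)$,

$$\langle p,z-w\rangle\le\langle p,z-y\rangle=(1-t)\big(\langle F(x),x-y\rangle-2q\big)=(1-t)\big(\varphi_\alpha(x)-q\big).$$

By (2),

$$
\begin{aligned}
\langle F(z)-p,z-w\rangle-\frac\alpha2\|z-w\|_G^2
&\le\frac1{2\alpha}\|F(z)-F(x)-\alpha Gd\|_{G^{-1}}^2\\
&=\frac1{2\alpha}\|F(z)-F(x)\|_{G^{-1}}^2-\langle F(z)-F(x),d\rangle+q\\
&\le\frac{L^2t^2}{\alpha^2}\,q+q,
\end{aligned}
$$

where the last line uses (3) and (A3) with $z-x=td$. Adding the two estimates and maximizing over $w\in X$ gives (6). □

**Remark 2.1.** In [11] the role of (6) is played by the bound $\varphi_\alpha^\circ(x;d)\le-\varphi_\alpha(x)+q$ on Clarke's directional derivative [11, Theorem 2.1]. At a boundary point this derivative depends on values of $F$ outside $X$, about which (A3) says nothing, and the bound can fail.

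For example, take $X=[0,2]$, $G=1$, $\alpha=1$ and $F(x)=|x|-1$ on $Y=\mathbb R$. Then (A1)–(A4) hold, and $\varphi_1(x)=\frac12(1-|x|)^2$ near $0$. At $x=0$ we have $d=1$ and $-\varphi_1(0)+q=0$, whereas $\varphi_1^\circ(0;1)=1$. The difficulty disappears if $F$ is monotone on all of $Y$. The proof below shows that the convergence theorem needs no such extra assumption.

## 3 Descent method

The method of [11] moves along $y_\alpha(x)-x$ as long as

$$\frac\alpha2\|y_\alpha(x)-x\|_G^2<(1-\eta)\,\varphi_\alpha(x), \tag{7}$$

and it reduces $\alpha$ when this test fails. We restate it with its two inequalities rearranged. It does not use the constant $L$.

**Algorithm**

0. Fix $G$, numbers $\eta,\gamma\in(0,1)$ and $\beta\in(0,\eta)$, a sequence $\{\alpha_k\}_{k\ge0}$ strictly decreasing to $0$, and a point $x^0\in X$. Set $k=0$.

1. If $\varphi_{\alpha_k}(x^k)=0$, stop. Otherwise increase $k$ by one.

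2. Descend on $\varphi_{\alpha_k}$ as follows.

   2a. Set $i=0$ and $z^0=x^{k-1}$.

   2b. If (7) fails for $\alpha=\alpha_k$ and $x=z^i$, set $x^k=z^i$ and go to step 1. Otherwise set $d^i=y_{\alpha_k}(z^i)-z^i$, and let $t_i$ be the first number $t$ among $1,\gamma,\gamma^2,\dots$ such that
   $$\varphi_{\alpha_k}(z^i+td^i)\le(1-\beta t)\,\varphi_{\alpha_k}(z^i). \tag{8}$$

   2c. Set $z^{i+1}=z^i+t_id^i$, increase $i$ by one, and go to step 2b.

**Theorem 3.1.** (Global convergence [11]) *Assume (A1)–(A4). Then every line search is finite, and one of the following holds:*

1. *the algorithm stops after finitely many iterations at a solution of VI;*
2. *it generates an infinite bounded sequence $\{x^k\}$, all of whose cluster points solve VI;*
3. *for some fixed $\alpha_k$, it generates an infinite bounded sequence $\{z^i\}$, all of whose cluster points solve VI.*

**Proof.** By convexity, all iterates lie in the compact set $X$. If (7) holds at $z^i$, then (6) gives

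$$\varphi_{\alpha_k}(z^i+td^i)\le\Big(1-\eta t+\frac{L^2t^2}{\alpha_k^2}\Big)\varphi_{\alpha_k}(z^i)\qquad\forall\,t\in(0,1].$$

Hence (8) holds whenever $0<t\le\tau_k:=\min\{1,(\eta-\beta)\alpha_k^2/L^2\}$. The line search therefore ends with $t_i\ge\gamma\tau_k$, and (8) yields

$$\varphi_{\alpha_k}(z^i)\le(1-\beta\gamma\tau_k)^i\,\varphi_{\alpha_k}(z^0). \tag{9}$$

On the other hand, (7) fails at $x^k$ for $\alpha=\alpha_k$ and $k\ge1$, so

$$\varphi_{\alpha_k}(x^k)\le\frac{\alpha_kD^2}{2(1-\eta)}. \tag{10}$$

If the algorithm stops, its last point solves VI by (P3). Otherwise either $k\to\infty$, or $i\to\infty$ for a fixed $k$. By (P1) we have $0\le\varphi_{\alpha_0}\le\varphi_{\alpha_k}$, so (10) or (9), respectively, shows that $\varphi_{\alpha_0}$ tends to zero along the sequence generated. By (P2) it vanishes at every cluster point, and by (P3) every cluster point solves VI. □

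**Remark 3.1.** In the third case the whole sequence $\{z^i\}$ converges R-linearly to a solution. Indeed, (7) gives $\|z^{i+1}-z^i\|_G^2\le 2\varphi_{\alpha_k}(z^i)/\alpha_k$, and the right side decays geometrically by (9).

The rate of convergence is left as a question in [11, Section 5]. For geometric sequences $\{\alpha_k\}$, which the experiments there favor, (9) and (10) also give a bound on the number of steps.

**Corollary 3.1.** *Assume (A1)–(A4), and let $\alpha_k=\alpha_0\mu^k$ with $\mu\in(0,1)$. As $\varepsilon\downarrow0$, the algorithm reaches a point with $\varphi_{\alpha_0}\le\varepsilon$ within $O(\varepsilon^{-2})$ line searches. The implied constant depends on the problem, the starting point and the parameters.*

**Proof.** Such a point is reached, by the proof of Theorem 3.1. It suffices to count the pairs $(k,i)$ with $\varphi_{\alpha_0}(z^i)>\varepsilon$. By (P1) and (9), there are $O(\log(1/\varepsilon))$ of them with $k=1$.

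For $k\ge2$, (4) and (10) give

$$\varphi_{\alpha_k}(z^0)\le\varphi_{\alpha_{k-1}}(x^{k-1})+\frac{\alpha_{k-1}D^2}{2}\le C\alpha_k,\qquad C=\frac{D^2}{\mu(1-\eta)}.$$

Moreover $\beta\gamma\tau_k\ge c\alpha_k^2$, where $c=\beta\gamma\min\{\alpha_0^{-2},(\eta-\beta)L^{-2}\}$. By (P1) and (9), each counted pair therefore satisfies $\varepsilon<C\alpha_k\exp(-c\alpha_k^2i)$. With $r_k=C\alpha_k/\varepsilon$, this forces

$$r_k>1\qquad\text{and}\qquad i<\frac{\log r_k}{c\alpha_k^2}\le\frac{C^2}{c\,\varepsilon^2\,r_k}.$$

Only $O(\log(1/\varepsilon))$ indices $k$ have $r_k>1$, and the geometric sum of $1/r_k$ over these indices is at most $1/(1-\mu)$. The total count is thus at most $C^2/(c(1-\mu)\varepsilon^2)+O(\log(1/\varepsilon))$. □

## 4 Conclusions

For a locally Lipschitz monotone map on a compact convex set, the global convergence of the method of [11] follows from inequality (6). The proof of (6) uses the optimality condition of the projection, the completion of a square, monotonicity and the Lipschitz bound, once each. The same inequality gives an iteration bound when the parameters decrease geometrically. We do not know whether that bound is sharp.
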